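# The common SER of binary decreasing monomial codes can approach 1/2 under the SC decoder on every noisy symmetric channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** All the codeword symbols of a polar code have the same symbol error rate (SER) under the successive cancellation (SC) decoder. We ask how large this common SER can be when the channel makes few errors. We construct a sequence of binary decreasing monomial codes whose SER tends to $1/2$ on every binary-input memoryless symmetric channel that is not noiseless. These codes have small rate and are not the polar codes designed for the channel. A variant of rate at least $1/2$ has SER at least $1/4-o(1)$. We also prove an asymptotic lower bound for Reed–Muller codes and mismatched polar codes of constant rate. On $\mathrm{BSC}(p)$ it has order $p\log(1/p)$, both for Reed–Muller codes and for polar codes designed for $\mathrm{BSC}(p/2)$, whereas maximum-likelihood decoding has SER at most $2p$.

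## I. Introduction

Arıkan introduced polar codes together with the successive cancellation (SC) decoder, and showed that they attain the capacity of every binary-input memoryless symmetric (BMS) channel [1]. The usual analysis of this decoder ends at its first wrong decision. That suffices for the block error probability. The error rate of a codeword symbol, which is the relevant quantity under systematic encoding [2], also depends on everything that the decoder does afterwards.

Li, Ye and Hu [3] proved that this symbol error rate (SER) is the same at all positions. The binary case also follows from a theorem of Geiselhart et al. [4]. The result covers all decreasing monomial codes, a class that contains polar codes and Reed–Muller (RM) codes [5], [6]. As noted in [3], the common SER equals the error rate of the last message bit. That bit has the best synthetic channel, but it is exposed to every earlier mistake.

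This suggests a question: *is the common SER small whenever the channel makes few errors?* On the binary symmetric channel $\mathrm{BSC}(p)$, doing no decoding gives SER $p$. Maximum-likelihood (ML) decoding of any code gives average SER at most $2p$, because its output is no farther from the received word than the transmitted word is.

In this paper, we show that the SC decoder has no guarantee of this kind. There are binary decreasing monomial codes on which it turns an arbitrarily small amount of noise into an SER arbitrarily close to $1/2$. For constant-rate RM codes, and for constant-rate polar codes designed for $\mathrm{BSC}(p/2)$, we show that the asymptotic ratio of the SER to $p$ on $\mathrm{BSC}(p)$ is unbounded as $p\to0$.

We know of no earlier result of this kind. Dumer's analysis of recursive decoding [7] conditions on correct earlier decisions, and the lower bounds of Shuval and Tal [8] concern block errors. Error propagation has been studied by simulation [9] and through a statistical model [10]. Converses that hold for every decoder, such as those in [11], cannot place the error rate of a transmitted symbol above that of the channel.

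Our proof uses the exchange symmetry behind [3], [4]. We apply it to small pieces of the received word, where it need not be an automorphism of the code. The other main tool is Samorodnitsky's bound on the weight distribution of RM codes [12].

Section II gives the background and states the results. Section III contains the proofs. Section IV relates the results to [3] and lists what remains open.

## II. Background and the main results

All codes are binary, and entropies are in bits. Let $n=2^m$ and $\mathbf G_n=\begin{bmatrix}1&0\\1&1\end{bmatrix}^{\otimes m}$. We write indices as strings in $\{0,1\}^m$, most significant digit first. Row $i$ of $\mathbf G_n$, as a function of the position $x$, is the monomial $\prod_{d:\,i_d=0}(1+x_d)$. An information set $\mathcal A\subseteq\{0,1\}^m$ defines the code spanned by the rows in $\mathcal A$. The strings with at most $r$ zeros define $\mathrm{RM}(r,m)$.

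We say that $i'$ *dominates* $i$ if every prefix of $i'$ has at most as many zeros as the prefix of $i$ of the same length. In that case $i'\ge i$. The set $\mathcal A$ is *decreasing* if it contains every string that dominates one of its elements. These sets define exactly the decreasing monomial codes of [5].

For a BMS channel $W$, we write $I(W)$ for its capacity, $Z(W)$ for its Bhattacharyya parameter, and $W_i$ for its $i$th synthetic channel. We write $P_e(W)$ for the error probability of a hard decision on one channel output.

We use the SC decoder of [3], which breaks ties by independent fair coins. The distribution of its error vector does not depend on the message or on the frozen values [3, proof of Lemma 2]. We therefore assume that the all-zero word is sent. Let $\mathrm{SER}(\mathcal A,W)$ be the expected weight of the decoded codeword divided by $n$. For decreasing $\mathcal A$, this is the error rate of every codeword symbol [3, Theorem 1].

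**Theorem 1.** *For every $\varepsilon>0$ there is $R_\varepsilon>0$ with the following property. For every $p\in(0,1/2]$ and all sufficiently large $m$, there is a decreasing set $\mathcal A\subseteq\{0,1\}^m$ with $|\mathcal A|\ge R_\varepsilon n$ such that*
$$
\left|\mathrm{SER}(\mathcal A,W)-\tfrac12\right|\le\varepsilon
$$
*for every BMS channel $W$ with $P_e(W)\ge p$.*

Letting $\varepsilon$ and $p$ tend to zero gives one sequence of codes whose SER tends to $1/2$ on every BMS channel that is not noiseless. The rate $R_\varepsilon$ in our proof is tiny. At higher rates we obtain a lower bound that is still independent of the noise level.

**Corollary 1.** *Let $j\ge1$ be an integer, $\varepsilon>0$ and $p\in(0,1/2]$. For all sufficiently large $m$, there is a decreasing set of rate at least $1-2^{-j}$ whose SER is at least $2^{-j}(1/2-\varepsilon)$ on every BMS channel $W$ with $P_e(W)\ge p$.*

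Our second theorem concerns the standard code families.

**Theorem 2.** *Let $W$ be a BMS channel and $0<\rho<1$. Suppose that the codes defined by $\mathcal A_m$ have rates tending to $R$ and are subcodes of RM codes with rates tending to $\rho$. Then*
$$
\liminf_{m\to\infty}\mathrm{SER}(\mathcal A_m,W)\ \ge\ \frac{R-\rho I(W)}{2\ln\frac1{1-\rho}} .\tag{1}
$$
*In particular, (1) holds with $\rho=R$ for RM codes. It also holds with $\rho=R/I(W_0)$ when $0<R<I(W_0)<1$ and $\mathcal A_m$ consists of the $\lfloor Rn\rfloor$ indices with the smallest Bhattacharyya parameters for a BMS channel $W_0$.*

For example, take $R=1/2$ and $W=\mathrm{BSC}(p)$, and let $p\to0$. For RM codes, the right side of (1) is asymptotic to $p\log_2(1/p)/(4\ln2)$. For polar codes designed for $\mathrm{BSC}(p/2)$, it is asymptotic to half of that.

Both theorems use the following result [12, Proposition 1.6], which rests on the fact that RM codes achieve capacity on erasure channels [13].

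**Lemma 1 (Samorodnitsky).** *Consider RM codes of length $N\to\infty$ with rates tending to $\rho\in(0,1)$. Uniformly in $k\ge0$, the number of codewords of weight at most $k$ is at most*
$$
2^{\,2k\ln\frac1{1-\rho}+o(N)} .
$$

## III. Proof of the main results

The proof of Theorem 1 rests on a feedback loop. A wrong decision at a position with no earlier errors makes the sign of a later log-likelihood ratio (LLR) uniformly random. Random signs, fed to a suitable low-rate component code, cause wrong decisions at further positions with no earlier errors. We prove these two statements in Sections III-B and III-C. We then arrange the component codes so that the errors multiply.

### A. The recursive form of the SC decoder

A *node* of depth $d$ is a string $v\in\{0,1\}^d$. Its *positions* are the strings $z\in\{0,1\}^{m-d}$. The node receives a vector $L_v$ of LLRs and returns a binary vector $e_v$. The root $\emptyset$ receives the vector $L$ of channel LLRs and returns the decoded codeword $e$. The recursion is
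$$
\begin{aligned}
L_{v0}(z)&=L_v(0z)\boxplus L_v(1z), &\qquad L_{v1}(z)&=(-1)^{e_{v0}(z)}L_v(0z)+L_v(1z),\\
e_v(0z)&=e_{v0}(z)+e_{v1}(z), & e_v(1z)&=e_{v1}(z),
\end{aligned}\tag{2}
$$
where $a\boxplus b=2\tanh^{-1}(\tanh(a/2)\tanh(b/2))$.

A leaf $i\notin\mathcal A$ returns $0$. A leaf $i\in\mathcal A$ returns $b$ with probability $\psi((-1)^bL_i)$. Here $\psi$ equals $1$, $1/2$ or $0$ according as its argument is positive, zero or negative.

At depth $d$, the *fiber* over $z$ is the set of channel positions $\{xz:x\in\{0,1\}^d\}$. We will use two consequences of (2).

- The restriction of $e$ to this fiber is $(e_v(z))_{v\in\{0,1\}^d}\,\mathbf G_{2^d}$.
- $L_v(z)$ is a function of the restriction of $L$ to this fiber and of the bits $e_{v'}(z)$ with $v'<v$, $v'\in\{0,1\}^d$. The function does not depend on $z$.

If the channel has infinite LLRs, we set $\infty-\infty=0$ in (2). We will prove that the recursion satisfies
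$$
\mathbb E\left|\frac{\mathrm{wt}(e)}n-\frac12\right|\le\varepsilon .\tag{3}
$$
This implies the bound in Theorem 1 for the decoder of [3]. Indeed, run both decoders with the same coins. They agree if the first $n-1$ decisions of the decoder of [3] have positive likelihood. Otherwise its last decision is a tie. The last row of $\mathbf G_n$ is all-one and belongs to every nonempty decreasing set, so in that case the conditional expected weight is exactly $n/2$.

Part (a) of the next lemma is the symmetry of [3], [4], and part (b) is the rate-one rule of [14]. The Appendix verifies both in the presence of ties and infinite LLRs.

**Lemma 2.** *(a) If $\mathcal A$ is decreasing, then flipping a fixed digit in all positions of $L$ has the same effect on the distribution of $e$ as flipping that digit in all positions of $e$.*

*(b) If all leaves below $v$ lie in $\mathcal A$, then $e_v$ is the vector of hard decisions on $L_v$, with independent fair coins where $L_v$ is zero.*

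### B. Clean positions and free positions

In this subsection and the next, $\mathcal A$ is decreasing and $T$ is a fixed positive integer. We call the fibers at depth $T$ *columns*.

Let $\mu$ be the law of one channel LLR, and let $\bar\mu$ be the law of its negative. The measure $\min(\mu,\bar\mu)$ has mass $2P_e(W)$. Its normalization $\sigma$ is symmetric about zero. Hence, for $0<\theta<1$ with $\theta\le(2P_e(W))^{2^T}$, we can write
$$
\mu^{\otimes2^T}=\theta\,\sigma^{\otimes2^T}+(1-\theta)\,\nu ,
$$
where the probability measure $\nu$ is invariant under permutations of coordinates.

We generate $L$ accordingly. Each column is independently a *seed* with probability $\theta$. Its LLRs are drawn from $\sigma^{\otimes2^T}$ if it is a seed, and from $\nu$ otherwise. The decoder does not see which columns are seeds. Let $\mathcal H_v$ denote the set of seeds together with the decisions at all leaves preceding $v$.

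A position $z$ of a node $v$ is *clean* if its fiber meets no seed and $e_{v'}(z)=0$ for all $v'<v$ of the same depth. Write $K_v$ for the set of clean positions. Then
$$
K_{v0}=\{z:0z,1z\in K_v\},\qquad K_{v1}=K_{v0}\setminus\operatorname{supp}e_{v0}.
$$
We also define sets $F_v$ of *free* positions. The set $F_\emptyset$ is the union of the seeds, and
$$
\begin{aligned}
F_{v0}&=\{z:0z\in F_v\text{ or }1z\in F_v\},\\
F_{v1}&=\{z:0z,1z\in F_v\}\ \cup\ (K_{v0}\cap\operatorname{supp}e_{v0}).
\end{aligned}\tag{4}
$$
By induction, $K_v$ and $F_v$ are disjoint and are determined by $\mathcal H_v$. Without its last term, (4) is the rule by which erasures propagate. The last term records the new randomness created by wrong decisions.

**Lemma 3.** *Let $i\in\mathcal A$. On the event $F_i\ne\varnothing$, the decision $e_i$ is uniform given $\mathcal H_i$.*

*Proof.* Fix a value of $\mathcal H_i$. Run (2) on an arbitrary vector $L$, with the decisions before $i$ forced to their fixed values. Every LLR computed up to leaf $i$ is then a deterministic function of $L$.

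Let $v$ be a prefix of $i$, and let $z\in F_v$. We claim that there is a map $\tau$, changing $L$ only on the fiber over $z$, such that

1. $\tau$ preserves the law of $L$ given the set of seeds;
2. $\tau$ fixes $L_{v'}(z)$ for every $v'<v$ of the same depth;
3. $\tau$ negates $L_v(z)$.

At the root, we negate $L(z)$. Suppose that the claim holds at a node $v$ of depth $d$. There are three cases for its children.

**Case 1)** Let $z\in F_{v0}$. Use the map for one of $0z,1z$ that lies in $F_v$. It negates $L_{v0}(z)$ because $\boxplus$ is odd in each argument. It fixes the LLRs at the children of every $v'<v$.

**Case 2)** Let $z\in F_{v1}$ with $0z,1z\in F_v$. Compose the two maps, which act on disjoint fibers. The composition fixes $L_{v0}(z)$ and the LLRs at the children of every $v'<v$, and it negates $L_{v1}(z)$.

**Case 3)** Let $z\in F_{v1}$ with $z\in K_{v0}$ and $e_{v0}(z)=1$. Let $\tau$ exchange $L(x0z)$ and $L(x1z)$ for all $x\in\{0,1\}^d$. None of these positions lies in a seed. If $d<T$, then $\tau$ permutes coordinates inside one column. If $d\ge T$, it exchanges whole columns. Thus property 1 holds.

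Since $0z$ and $1z$ are clean, $e_{v'}(0z)=e_{v'}(1z)=0$ for every $v'<v$. Therefore $\tau$ exchanges $L_{v'}(0z)$ and $L_{v'}(1z)$ for every $v'\le v$. It follows that $\tau$ fixes $L_{v'0}(z)$ for $v'\le v$. It also fixes $L_{v'1}(z)$ for $v'<v$, because $e_{v'0}(z)=0$. Finally, it negates $L_{v1}(z)=L_v(1z)-L_v(0z)$. This proves the claim.

Given the seeds, the probability that the decoder makes the fixed decisions and then returns $e_i=b$ is
$$
\mathbb E\Big[\psi((-1)^bL_i)\prod_{j\in\mathcal A,\ j<i}\psi((-1)^{e_j}L_j)\Big].
$$
The map $\tau$ for $v=i$ shows that this is the same for $b=0$ and $b=1$. ∎

Define
$$
\kappa_v=\mathbb P(z\in K_v),\qquad \varphi_v=\mathbb P(z\in F_v),\qquad w_v=\mathbb P(z\in K_v,\ e_v(z)=1).
$$
These numbers do not depend on $z$. Each event is determined, by a rule independent of $z$, from the restrictions of $F_\emptyset$ and $e$ to the fiber over $z$. By Lemma 2(a), the joint law of $(F_\emptyset,e)$ is invariant under digit flips.

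The definitions give
$$
\varphi_v\le\varphi_{v0}\le2\varphi_v,\qquad \varphi_{v1}=2\varphi_v-\varphi_{v0}+w_{v0},\tag{5}
$$
$$
1-\kappa_{v0}\le2(1-\kappa_v),\qquad \kappa_{v1}=\kappa_{v0}-w_{v0}.\tag{6}
$$
An error at a clean position of $v0$ gives one error at a clean position of $v$. An error at a clean position of $v1$ gives two. These events are disjoint, so
$$
w_v\ge\tfrac12w_{v0}+w_{v1}.\tag{7}
$$

### C. Free positions cause errors at clean positions

Let $\mathcal B(r,M)$ be the set of indices with at most $r$ zeros among their first $M$ digits. This set is decreasing. The *density below $v$* of a set of indices is the fraction of the leaves below $v$ that it contains.

**Lemma 4.** *Let $0<\eta\le1$, $0<\rho\le\eta/4$ and $M'\ge T$. There are integers $r$ and $M>M'$, depending only on $\eta,\rho,M'$, such that $\mathcal B=\mathcal B(r,M)$ has the following properties for every $m\ge M$.*

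*(a) Its density below every node of depth at most $M'$ is at most $2\rho$.*

*(b) Let $v$ be a node of depth at most $M'$. Suppose that every node of depth $M'$ preceding $v$ has either all or none of its leaves in $\mathcal A$. Suppose also that, below $v$, we have $\mathcal A=\mathcal B\cup\mathcal B'$, where $\mathcal B'$ has density at most $\eta\rho$. Then*
$$
w_v\ge\frac{\kappa_v\varphi_v}{12}-\eta .\tag{8}
$$

*Proof.* Choose $r=r(M)$ so that the density of $\mathcal B$ tends to $\rho$ as $M\to\infty$. By the central limit theorem, its density below any fixed node also tends to $\rho$. This gives (a).

For (b), we may assume $\kappa_v>0$. Let $n_v$ be the length of $e_v$. We bound $H(e_v\mid\mathcal H_v)$ from both sides. All $o(1)$ terms refer to $M\to\infty$ and are uniform in $m,\mathcal A,v,W,\theta$.

*Independence.* The fibers at depth $M'$ are unions of columns, so their seeds and LLRs are i.i.d. Down to depth $M'$, the recursion acts on each of these fibers separately. By Lemma 2(b), each node of that depth preceding $v$ returns either zeros or coordinatewise hard decisions. Hence, if we group the positions of $v$ by their last $m-M'$ digits, the restrictions of $(K_v,F_v)$ to the groups are i.i.d.

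*Lower bound.* The chain rule and Lemma 3 give
$$
H(e_v\mid\mathcal H_v)\ge\sum_{i\in\mathcal B\text{ below }v}\mathbb P(F_i\neq\varnothing).
$$
Starting from $F_v$, apply (4) without its last term. This gives sets $\tilde F_u\subseteq F_u$ for the nodes $u$ below $v$. If $u$ has depth $M'$, then $\tilde F_u$ contains each position independently, with some probability $p_u$. The union and intersection of two sets have the same total size as the two sets. Thus the average of $p_u$ over these nodes is $\varphi_v$.

Follow a uniformly random path down from such a node $u$. Let $X_k$ be the probability that a given position lies in $\tilde F$ at the node reached after $k$ steps. This is the erasure martingale of [1]:
$$
X_0=p_u,\qquad X_{k+1}=X_k\pm X_k(1-X_k).
$$
Put $a_k=\mathbb E[X_k(1-X_k)]$. Then $a_{k+1}\le a_k-a_k^2$, so $a_D\le1/D$ for $D\ge1$. For $k\ge D$, it follows that
$$
\mathbb E(X_k-X_D)^2=a_D-a_k\le1/D .
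$$
For fixed $D$, given its first $D$ steps, the path ends in $\mathcal B$ with probability $\rho+o(1)$. The sum above is therefore at least $(\rho\varphi_v-D^{-1/2}-o(1))n_v$. Since $D$ is arbitrary,
$$
H(e_v\mid\mathcal H_v)\ge(\rho\varphi_v-o(1))\,n_v .\tag{9}
$$

*Upper bound.* Write $e_v=g+g'$, where $g$ is the contribution of the decisions in $\mathcal B$ and $g'$ is that of the decisions in $\mathcal B'\setminus\mathcal B$. Then $H(g')\le\eta\rho n_v$.

Partition the positions of $v$ into *lines*. Along a line, the digits numbered $M'+1,\dots,M$ in the channel position vary, and all others are fixed. A line has $N=2^{M-M'}$ positions. The restriction of $g$ to a line belongs to $\mathcal R=\mathrm{RM}(r,M-M')$, whose rate is $\rho+o(1)$.

Fix a line, and let $K$ be its set of clean positions. By the independence above, $K$ contains each position independently with probability $\kappa_v$. Write $\mathrm{wt}_K$ for the weight on $K$. For $c\in\mathcal R$,
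$$
\mathbb E\,2^{-\mathrm{wt}_K(c)}=(1-\kappa_v/2)^{\mathrm{wt}(c)}\le2^{-\kappa_v\mathrm{wt}(c)/2}.
$$
By Markov's inequality and a union bound, except with probability $|\mathcal R|\,2^{-2\rho N}=o(1)$,
$$
\mathrm{wt}_K(c)\ge\tfrac12\kappa_v\mathrm{wt}(c)-2\rho N\qquad\text{for all }c\in\mathcal R.\tag{10}
$$

Let $\delta N$ be the weight of $e_v$ on $K$, so that $\mathbb E\delta=w_v$. Condition on $\mathcal H_v$, $g'$ and $\delta$. Any two possible restrictions of $g$ to the line differ by some $c\in\mathcal R$ with $\mathrm{wt}_K(c)\le2\delta N$. If (10) holds, then $\mathrm{wt}(c)\le4(\delta+\rho)N/\kappa_v$. We have $2\ln\frac1{1-\rho}\le3\rho$, so by Lemma 1 the logarithm of the number of possible restrictions is at most
$$
\big(12\rho(\delta+\rho)/\kappa_v+o(1)\big)N .
$$
If (10) fails, we use the bound $N$. Specifying $\delta$ costs at most $\log_2(N+1)$ bits. Summing over the lines gives
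$$
H(e_v\mid\mathcal H_v)\le\Big(\eta\rho+\frac{12\rho(w_v+\rho)}{\kappa_v}+o(1)\Big)n_v.\tag{11}
$$

Choose $M$ so that the $o(1)$ terms in (9) and (11) total at most $\eta\rho$. Then $w_v\ge\kappa_v(\varphi_v-2\eta)/12-\rho$, which implies (8). ∎

### D. The code construction

We may assume $\varepsilon<1$. Put $\beta=2^{-61}$ and $\gamma=\beta/12$. Choose $T\ge2$ with $(1-\gamma/12)^{T-1}\le\varepsilon/2$. Then put
$$
\theta=\min\{(2p)^{2^T},\ \beta/4,\ \varepsilon/2\},\qquad \eta=\min\{6^{-60}\theta,\ \varepsilon/(2T)\},
$$
and choose $J$ with $3^J\theta>1$.

For $1\le j\le T$, let $v_j=1^{j-1}01^{T-j}$, and write $a=v_1$. The *blocks* are the nodes
$$
a1^j0x\quad(0\le j<J,\ x\in\{0,1\}^{60}),\qquad a1^J,\qquad v_2,\dots,v_T .
$$
Every index with exactly one zero among its first $T$ digits lies below exactly one block. List the blocks in decoding order as $\ell_1,\dots,\ell_s$. They all have depth at most $M_0=T+J+60$.

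For $t=1,\dots,s$ in turn, apply Lemma 4 with $\rho_t=(\eta/4)^{s-t+1}$ and $M'=M_{t-1}$. This gives a set $\mathcal B_t=\mathcal B(r_t,M_t)$. For $m\ge M_s$, define
$$
\mathcal A=\{i\text{ below }1^T\}\ \cup\ \bigcup_{t=1}^s\{i\text{ below }\ell_t:\ i\in\mathcal B_1\cup\dots\cup\mathcal B_t\}.\tag{12}
$$
This set depends only on $\varepsilon,p,m$. Its rate is at least $R_\varepsilon=2^{-T}$. For the rest of the proof of Theorem 1, we use this $\mathcal A$ and any $W$ with $P_e(W)\ge p$.

**Lemma 5.** *The set $\mathcal A$ is decreasing, and every block satisfies (8).*

*Proof.* Let $i'$ dominate $i\in\mathcal A$. If $i$ lies below $1^T$, so does $i'$. Suppose that $i$ lies below $\ell_t$. Then $i'\ge i$, and $i'$ has at most one zero among its first $T$ digits. So $i'$ lies below $1^T$ or below some $\ell_{t'}$ with $t'\ge t$. Also $i'\in\mathcal B_1\cup\dots\cup\mathcal B_t$, since these sets are decreasing. Hence $i'\in\mathcal A$.

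For a leaf preceding $\ell_t$, membership in $\mathcal A$ depends only on the first $M_{t-1}$ digits. By Lemma 4(a), the density of $\mathcal B_1\cup\dots\cup\mathcal B_{t-1}$ below $\ell_t$ is at most $2\sum_{t'<t}\rho_{t'}\le\eta\rho_t$. Thus Lemma 4(b) applies to $\ell_t$. ∎

### E. Proof of Theorem 1

We first describe the top $T$ levels of the recursion. Write $g_j=e_{v_j}$. Let $S_0\subseteq\{0,1\}^{m-T}$ index the columns that are not seeds, and put $S_j=S_{j-1}\setminus\operatorname{supp}g_j$.

**Lemma 6.** *For $1\le j\le T$, we have $K_{v_j}=S_{j-1}$, and $F_{v_j}$ is the complement of $S_{j-1}$.*

*Proof.* Write positions at depth at most $T$ as $xz$ with $z\in\{0,1\}^{m-T}$. Suppose that, at the node $1^{j-1}$, the position $xz$ is clean when $z\in S_{j-1}$ and free otherwise. This holds for $j=1$.

The same description then holds at $1^{j-1}0$. It persists down to $v_j$, because all the left children branching off that path are frozen and return zero. For the same reason, $e_{1^{j-1}0}(xz)=g_j(z)$. By (4), the description holds at $1^j$ with $S_j$ in place of $S_{j-1}$. ∎

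In particular, $1-\kappa_a=\varphi_a=\theta$. The next two lemmas show that the subtree below $a$ turns this small density into an absolute constant.

**Lemma 7.** *Let $v=a1^j0$ with $0\le j<J$. If $\kappa_v-w_v\ge1-\beta$, then $w_v\ge4\varphi_v-\theta$.*

*Proof.* Let $\ell$ be a block below $v$. A position $z$ of $\ell$ is clean whenever all $2^{60}$ positions $xz$ of $v$ lie in $K_v\setminus\operatorname{supp}e_v$. Hence $\kappa_\ell\ge1-2^{60}\beta=1/2$, and (8) gives $w_\ell\ge\varphi_\ell/24-\eta$.

Put $\lambda_k=\min\{4,(13/12)^k/24\}$. We show by induction that every node $u$ of this subtree that lies $k$ levels above the blocks satisfies
$$
w_u\ge\lambda_k\varphi_u-6^k\eta .
$$
Suppose that both children of $u$ satisfy this with $\lambda=\lambda_k$ and $\eta'=6^k\eta$. By (5) and (7),
$$
\begin{aligned}
w_u&\ge\tfrac12w_{u0}+\lambda(2\varphi_u-\varphi_{u0}+w_{u0})-\eta'\\
&\ge\lambda\big(2\varphi_u+(\lambda-\tfrac12)\varphi_{u0}\big)-(\tfrac32+\lambda)\eta'\\
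&\ge\lambda\min\{\tfrac32+\lambda,\ 1+2\lambda\}\,\varphi_u-6\eta'\\
&\ge\tfrac{13}{12}\lambda\varphi_u-6\eta' .
\end{aligned}
$$
The third line uses $\varphi_u\le\varphi_{u0}\le2\varphi_u$ and $\lambda\le4$. The last uses $\lambda\ge1/24$. This completes the induction.

Since $(13/12)^{60}>96$, we have $\lambda_{60}=4$. Also $6^{60}\eta\le\theta$. ∎

**Lemma 8.** $w_a\ge\gamma$.

*Proof.* Put $c_j=1-\kappa_{a1^j}$, $f_j=\varphi_{a1^j}$ and $y_j=w_{a1^j0}$. Then $c_0=f_0=\theta$. By (5) and (6),
$$
f_{j+1}\ge y_j,\qquad c_{j+1}\le2c_j+y_j .
$$

Suppose that $j<J$, $f_j\ge\theta$, $c_j\le3f_j$ and $c_{j+1}\le\beta$. The last condition is the hypothesis of Lemma 7 for $a1^j0$. Since $\varphi_{a1^j0}\ge f_j$, that lemma gives $y_j\ge4f_j-\theta\ge3f_j$. Therefore
$$
f_{j+1}\ge3f_j,\qquad c_{j+1}\le6f_j+y_j\le3y_j\le3f_{j+1}.\tag{13}
$$
The conditions $f_j\ge\theta$ and $c_j\le3f_j$ thus pass from $j$ to $j+1$.

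This cannot continue for $J$ steps, because $3^J\theta>1$. So there is a least $j<J$ with $c_{j+1}>\beta$, and for it $2c_j+y_j>\beta$. If $j=0$, then $y_0>\beta-2\theta\ge\beta/2$. If $j\ge1$, then (13) for $j-1$ gives $6y_{j-1}+y_j>\beta$. In either case $\sum_{j<J}y_j\ge\beta/6$. Iterating (7) gives
$$
w_a\ge\tfrac12\sum_{j<J}y_j\ge\beta/12 .\qquad∎
$$

We can now prove (3). Let $\pi_j=\mathbb P(z\in S_j)$. By Lemma 6,
$$
\kappa_{v_j}=\pi_{j-1},\qquad\varphi_{v_j}=1-\pi_{j-1},\qquad\pi_j=\pi_{j-1}-w_{v_j}.
$$
Lemma 8 gives $\pi_j\le1-\gamma$ for all $j\ge1$. For $j\ge2$, the node $v_j$ is a block, so (8) gives
$$
\pi_j\le(1-\gamma/12)\,\pi_{j-1}+\eta .
$$
Consequently,
$$
\mathbb P\big(g_1(z)=\dots=g_T(z)=0\big)\le\theta+\pi_T\le\theta+(1-\gamma/12)^{T-1}+T\eta\le\tfrac32\varepsilon .
$$

By (12), the decoded word on the column over $z$ is
$$
e(xz)=e_{1^T}(z)+\sum_{j=1}^Tg_j(z)(1+x_j),\qquad x\in\{0,1\}^T .
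$$
If some $g_j(z)$ is nonzero, this is a nonconstant affine function of $x$, and exactly half of the column is wrong. In every other column, the fraction of errors differs from $1/2$ by $1/2$. The left side of (3) is therefore at most $3\varepsilon/4$. This proves Theorem 1. ∎

*Proof of Corollary 1.* Take $\mathcal A\subseteq\{0,1\}^{m-j}$ from Theorem 1. Use as information set the strings $0^ji$ with $i\in\mathcal A$, together with all strings that do not begin with $0^j$. This set is decreasing and has rate at least $1-2^{-j}$.

The node $0^j$ decodes $\mathcal A$ on the channel $W_{0^j}$. This channel is degraded from $W$, so $P_e(W_{0^j})\ge p$. Hence $\mathbb E\,\mathrm{wt}(e_{0^j})\ge(1/2-\varepsilon)2^{m-j}$. The coordinates of $e_{0^j}$ are the parities of $e$ on disjoint fibers, so $\mathrm{wt}(e)\ge\mathrm{wt}(e_{0^j})$. ∎

### F. Proof of Theorem 2

Here $e$ denotes the output of the decoder of [3]. We first show that
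$$
H(e)\ge\sum_{i\in\mathcal A_m}\big(1-I(W_i)\big).\tag{14}
$$
Send a uniformly random message $U\in\mathbb F_2^n$, and give its frozen coordinates to the decoder. Let $Y$ be the channel output and $\hat U$ the decoded message. With $D=\hat U+U$, the vector $D\mathbf G_n$ has the law of $e$.

Let $\xi$ denote the tie-breaking coins. For $i\in\mathcal A_m$, both $\hat U_i$ and $D_{<i}$ are functions of $(Y,U_{<i},\xi)$. Hence
$$
H(D_i\mid D_{<i})\ge H(D_i\mid Y,U_{<i},\xi)=H(U_i\mid Y,U_{<i})=1-I(W_i).
$$
Summing over $i\in\mathcal A_m$ gives (14).

Let $\mathcal B\supseteq\mathcal A_m$ be the information set of the containing RM code. We use the asymptotic independence of polarization and the RM rule, an idea from [15]. Along a uniformly random path, the capacities form a bounded martingale [1], which converges in $L^1$. Conditioning on any fixed number of initial digits changes the density of $\mathcal B$ by $o(1)$. It follows that
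$$
\sum_{i\in\mathcal B}I(W_i)=(\rho I(W)+o(1))\,n .
$$
By (14), $H(e)\ge(R-\rho I(W)-o(1))n$.

On the other hand, we can describe $e$ by giving its weight and then choosing among the RM codewords of that weight. By Lemma 1,
$$
H(e)\le2\ln\tfrac1{1-\rho}\cdot\mathbb E\,\mathrm{wt}(e)+o(n).
$$
The two bounds give (1).

It remains to treat polar codes designed for $W_0$. Fix $R'$ with $R<R'<I(W_0)$. Let $Q$ be the Gaussian tail function, and put
$$
b_m=\frac m2+\frac{\sqrt m}2\,Q^{-1}\!\Big(\frac{R'}{I(W_0)}\Big).
$$
By [15, Theorem 3], the fraction of indices with $Z((W_0)_i)\le2^{-2^{b_m}}$ tends to $R'$. For large $m$, every $i\in\mathcal A_m$ therefore satisfies this inequality.

A digit $1$ squares the Bhattacharyya parameter, and a digit $0$ does not decrease it [1]. So $Z((W_0)_i)\ge Z(W_0)^{2^{\mathrm{wt}(i)}}$. Since $Z(W_0)>0$, every $i\in\mathcal A_m$ has $\mathrm{wt}(i)\ge b_m-O(1)$. The polar codes are thus subcodes of RM codes with rates tending to $R'/I(W_0)$. Apply (1) and let $R'$ decrease to $R$. ∎

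## IV. The connection to [3]

The last section of [3] sets two effects against each other. The last message bit has the best synthetic channel, and it also inherits all earlier errors. Theorem 1 shows that the second effect can cancel the first almost completely. Given the correct earlier bits, the last bit is wrong with probability at most $Z(W)^n$. Given the decoder's own decisions, on the codes (12), it is wrong with probability close to $1/2$.

The harm comes from frozen bits, even though their values are correct. With nothing frozen, Lemma 2(b) gives SER $P_e(W)$. Freezing more bits can therefore raise the common SER from an arbitrarily small value to nearly $1/2$.

The symmetry behind [3] is also essential to the proof. It makes $\kappa_v$ the same on every line in Lemma 4. Without it, the errors of a block could stay on lines with almost no clean positions, and (11) would not follow. The proof of (3) uses only that $\boxplus$ is symmetric, is odd in each argument, and has the sign of the product of its arguments. Hence (3) also holds for the min-sum recursion.

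Several questions remain open. The codes (12) are extremely long, and we have not optimized the constants. We do not know whether the SER of constant-rate RM codes tends to $1/2$ on $\mathrm{BSC}(p)$; Theorem 2 gives only order $p\log(1/p)$. We also do not know whether the common SER can exceed $1/2$. Finally, [3] treats all finite fields, while our proof is binary. Over larger fields, SC decoding of a rate-one code need not agree with coordinatewise hard decisions, so the independence in Lemma 4 is lost.

## Appendix

*Proof of Lemma 2.* (a) Let $\Lambda_v(L)$ be the input of node $v$ when all decisions are forced to zero. For any sequence of decisions, induction on the depth in (2) gives
$$
(-1)^{e_v}L_v=\Lambda_v\big((-1)^eL\big),
$$
where products are coordinatewise. Thus, for every codeword $c$,
$$
\mathbb P(e=c\mid L)=\prod_{i\in\mathcal A}\psi\big(\Lambda_i((-1)^cL)\big).
$$
Flip digit $d$ in all positions of the argument of $\Lambda_v$. At depths below $d$, this flips the corresponding digit in the positions of $\Lambda_v$. At depth $d$, it exchanges the two arguments of $\boxplus$ or $+$ and so changes nothing. Hence every $\Lambda_i$ is invariant under the flip.

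The code is invariant as well, because its set of monomials is closed under taking divisors. This proves (a).

(b) We use induction on the height of $v$. The claim is immediate at a leaf. Suppose that it holds for both children. Put $a=L_v(0z)$ and $b=L_v(1z)$, and let $\mathrm{hd}$ denote the hard decision.

- If $a,b\ne0$, then $e_{v0}(z)=\mathrm{hd}(a)+\mathrm{hd}(b)$, and $L_{v1}(z)$ has the sign of $b$. The output pair is $(\mathrm{hd}(a),\mathrm{hd}(b))$.
- If $a=0$ and $b\ne0$, then $e_{v0}(z)$ is a fair coin and $e_{v1}(z)=\mathrm{hd}(b)$. The first output is a fair coin, and the second is $\mathrm{hd}(b)$.
- If $a\ne0$ and $b=0$, then $e_{v0}(z)$ is a fair coin and $e_{v1}(z)=e_{v0}(z)+\mathrm{hd}(a)$. The first output is $\mathrm{hd}(a)$, and the second is a fair coin.
- If $a=b=0$, the children return independent fair coins, so the output pair is uniform.

By the induction hypothesis, the coins for different $z$ are independent. ∎
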